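\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Defs}{\mathit{Defs}}
\newcommand{\Pint}{\mathit{Pred}_{\mathit{int}}}
\newcommand{\FV}{\mathit{FV}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{A Short Proof of a Corrected Transformation Theorem for Locally Stratified Constraint Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fioravanti, Pettorossi and Proietti stated that admissible sequences of their ten transformation rules preserve local stratification and the perfect model. As printed, this statement is false. Seki gave a counterexample, and we give two more with different causes. We prove a corrected statement for all ten rules. An admissible sequence whose final program is locally stratified preserves the perfect model on the predicates of interest, provided that (1)~the definitions used for positive folding stay in the program until they are unfolded, and (2)~the positive atoms created by negative unfolding obey a bound on their strata. None of these three hypotheses can be dropped. The proof fixes the initial model and carries one invariant along the sequence, with no inner induction on strata or proof trees.
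\end{abstract}

\section{Introduction}

Unfold/fold transformation derives a program from a specification by small steps. One defines new predicates, expands calls by unfolding, and contracts the results into calls of the new predicates by folding. Each step replaces a formula by an equivalent one, but folding can make a definition circular. A correctness theorem must therefore ensure that enough unfolding has been done to pay for the folding~\cite{TaS84}.

Fioravanti, Pettorossi and Proietti~\cite{FPP04} gave ten rules for constraint logic programs with negation, among them a rule for unfolding a negative literal. They call a sequence $P_0,\ldots,P_n$ \emph{admissible} if every definition used for positive folding is at some time unfolded at a positive literal, and definitions are eliminated only at the end. Let $\Defs_n$ be the set of definitions introduced. Their main theorem \cite[Theorem~3]{FPP04} asserts that, if $P_0$ is locally stratified and the sequence is admissible, then $P_0\cup\Defs_n$ and $P_n$ are locally stratified and their perfect models agree on the predicates of interest.

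This assertion is false, so we cannot prove it as it stands. The following counterexample is due to Seki~\cite{Sek10}; we give it in the form reported in \cite[Example~2]{PPS10}.

\begin{example}\label{ex:seki}
Let $P_0=\{m\leftarrow,\ \ e\leftarrow\neg m,\ \ e\leftarrow e\}$, and introduce the definition $f\leftarrow m\wedge\neg e$. Unfolding $m$, unfolding $\neg e$, and folding give in turn
\[
f\leftarrow\neg e,\qquad f\leftarrow m\wedge\neg e,\qquad f\leftarrow f.
\]
The sequence is admissible, yet $f$ is true under its definition and false at the end.
\end{example}

There are two further defects. Positive folding can destroy local stratification (Example~\ref{ex:strat}). Also, admissibility allows a definition to be destroyed, rebuilt, and only then unfolded, and this is incorrect even without negation (Example~\ref{ex:rebuild}).

Our main result, Theorem~\ref{th:main}, keeps all ten rules and allows definitions to be unfolded before or after their use. It adds two conditions to admissibility. First, a definition used for positive folding must stay in the program until it is unfolded. Second, a positive atom created by negative unfolding must lie in a lower stratum than the head of its clause. If the definition of that head is used for positive folding, the created atom must also lie lower than the atoms at which the definition is unfolded. Under these conditions the perfect models agree on the predicates of interest whenever $P_n$ is locally stratified. Moreover, $P_n$ is locally stratified if the clauses derived by positive folding respect the initial stratification.

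The proof fixes the perfect model $M$ of $P_0\cup\Defs_n$ and evaluates every literal in $M$. Each true atom receives a weight, which is a finite multiset of strata. We check that each rule keeps $M$ a model and leaves each true atom a clause whose body is true and lighter, or else a definition that still awaits unfolding. This makes $M$ the perfect model at the end.

Section~\ref{sec:prel} fixes the semantics and Section~\ref{sec:rules} states the rules. Section~\ref{sec:main} contains the proof, and Section~\ref{sec:use} illustrates the new conditions. Section~\ref{sec:related} discusses earlier work. Two routine lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prel}

\subsection{Syntax of Constraint Logic Programs}

A \emph{clause} has the form $H\leftarrow c\wedge G$. Here $H$ is an atom, $c$ is a first order formula over the constraint predicates, which include equality, and the \emph{goal} $G$ is a conjunction of literals. Atoms and literals use only user defined predicates. A \emph{program} is a finite set of clauses. We write $\overline L$ for the complement of a literal $L$, $\FV$ for free variables, and $A=K$ for the equations between the arguments of two atoms with the same predicate. Variables are renamed whenever necessary.

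A predicate $p$ \emph{depends on} the predicates in the bodies of its clauses and, transitively, on those on which they depend. A set $S$ of user defined predicates is \emph{closed} in $P$ if it contains every such predicate on which one of its members depends. By $P|S$ we denote the clauses of $P$ whose head predicate is in $S$.

\subsection{Semantics of Constraint Logic Programs}

Fix an interpretation $\D$ of the function symbols and constraint predicates. A \emph{ground atom} is a user defined predicate applied to elements of $\D$. An \emph{instance} of $H\leftarrow c\wedge G$ is a ground clause $v(H)\leftarrow v(G)$, where the valuation $v$ satisfies $c$. We regard the body of an instance as a multiset of literals.

Let $M$ be a set of ground atoms. An instance is \emph{active} in $M$ if its body is true in $M$. Thus $M$ is a \emph{model} of $P$ iff it contains the head of every active instance of $P$.

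Let $\sigma$ map ground atoms to countable ordinals, called their \emph{strata}. An instance $H\leftarrow G$ is \emph{$\sigma$-stratified} if $\sigma(A)\le\sigma(H)$ for each positive literal $A$ of $G$, and $\sigma(A)<\sigma(H)$ for each negative literal $\neg A$ of $G$. A clause or program is $\sigma$-stratified if all its instances are. It is \emph{locally stratified} if it is $\sigma$-stratified for some $\sigma$.

A model $M$ of a $\sigma$-stratified program $P$ is \emph{perfect} if, for every model $N$ of $P$ and every $A\in M-N$, some $B\in N-M$ has $\sigma(B)<\sigma(A)$. Such a model exists, is unique, and is independent of $\sigma$~\cite{Prz87}. It is denoted by $M(P)$.

A \emph{proof tree} for $A$ in $P$, relative to $M$, is a finite tree of ground atoms with root $A$ in which the children of each node $H$ are the positive literals of some active instance $H\leftarrow G$ of $P$. A model $M$ of $P$ is \emph{stable} if each of its atoms has a proof tree relative to $M$. This is a reformulation of the definition in~\cite{GeL88}, and the next lemma is classical. Appendix~A gives a direct proof.

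\begin{lemma}\label{lem:stable}
\emph{[Perfect and Stable Models]} Let $P$ be locally stratified. Then $M$ is a stable model of $P$ iff $M=M(P)$.
\end{lemma}

Let $M|S$ be the set of atoms of $M$ with predicate in $S$. A proof tree whose root has its predicate in a closed set never leaves that set. Hence:

\medskip\noindent
(Res) If $M$ is a stable model of $P$ and $S$ is closed in $P$, then $M|S$ is a stable model of $P|S$.

\section{The Transformation Rules}\label{sec:rules}

Fix $\sigma$, a $\sigma$-stratified program $P_0$, and a set $\Pint$ of predicates of interest. In a \emph{transformation sequence} $P_0,\ldots,P_n$, step $k$ derives $P_{k+1}$ from $P_k$ by one of the rules below. These are the rules of~\cite{FPP04}, without two side conditions of R1 and R5 that we do not need. In R2 we make explicit the intended requirement $p\notin\Pint$.

\medskip\noindent
\textbf{R1. Definition Introduction.} Add clauses $K\leftarrow d_i\wedge B_i$, for $i=1,\ldots,m$. The arguments of $K$ are distinct variables, and its predicate does not occur in $P_0,\ldots,P_k$. All predicates of the $B_i$ occur in $P_0$. The stratum of each ground atom of the new predicate must be the least ordinal that makes the instances with that head $\sigma$-stratified. The added clauses form the \emph{definition} of the new predicate, and $\Defs_k$ is the set of clauses so added up to $P_k$.

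\medskip\noindent
\textbf{R2. Definition Elimination.} Delete the clauses for a predicate $p\notin\Pint$ on which no predicate of $\Pint$ depends in $P_k$.

\medskip
In R3 and R4, let $\gamma_i\colon K_i\leftarrow c_i\wedge B_i$, for $i=1,\ldots,m$, be all the clauses of $P_k$, renamed apart from $\gamma$, for which $c\wedge A=K_i\wedge c_i$ is satisfiable. Possibly $m=0$.

\medskip\noindent
\textbf{R3. Positive Unfolding.} Replace $\gamma\colon H\leftarrow c\wedge G_L\wedge A\wedge G_R$ by the $m$ clauses $H\leftarrow c\wedge A=K_i\wedge c_i\wedge G_L\wedge B_i\wedge G_R$.

\medskip\noindent
\textbf{R4. Negative Unfolding.} Let $\gamma$ be $H\leftarrow c\wedge G_L\wedge\neg A\wedge G_R$. For each $i$ there must be a constraint $d_i$ and an idempotent substitution $\vartheta_i$, with domain contained in $\FV(\gamma_i)$, such that $\FV(d_i\wedge B_i\vartheta_i)\subseteq\FV(c\wedge A)$ and
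\[
\D\models\forall\,\bigl(c\rightarrow((A=K_i\wedge c_i)\leftrightarrow(E_i\wedge d_i))\bigr).
\]
Here $E_i$ is the conjunction of the equations $X=X\vartheta_i$ over the domain of $\vartheta_i$. Replace $\gamma$ by all clauses
\[
H\leftarrow c\wedge e_1\wedge\ldots\wedge e_m\wedge G_L\wedge F_1\wedge\ldots\wedge F_m\wedge G_R
\]
with satisfiable constraint, where each pair $(e_i,F_i)$ is either $(\neg d_i,\mathit{true})$ or $(d_i,\overline L)$ for a literal $L$ of $B_i\vartheta_i$.

\medskip\noindent
\textbf{R5. Positive Folding.} Let $\delta_i\colon K\leftarrow d_i\wedge B_i$, for $i=1,\ldots,m$, be the whole definition of a predicate in $\Defs_k$, renamed apart. Replace the clauses
\[
\gamma_i\colon\ H\leftarrow c\wedge d_i\vartheta\wedge G_L\wedge B_i\vartheta\wedge G_R\qquad(i=1,\ldots,m)
\]
by $\eta\colon H\leftarrow c\wedge G_L\wedge K\vartheta\wedge G_R$. For each $X\in\FV(d_i\wedge B_i)-\FV(K)$, the term $X\vartheta$ must be a variable that occurs neither in $H,c,G_L,G_R$, nor in $Y\vartheta$ for another variable $Y$ of $d_i\wedge B_i$.

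\medskip\noindent
\textbf{R6. Negative Folding.} Let a definition in $\Defs_k$, renamed apart, consist of one clause $K\leftarrow d\wedge A$, where $A$ is an atom and $\FV(K)=\FV(d\wedge A)$. In a clause $H\leftarrow c\wedge d\vartheta\wedge G_L\wedge\neg A\vartheta\wedge G_R$, replace $\neg A\vartheta$ by $\neg K\vartheta$.

\medskip\noindent
\textbf{R7. Replacement Based on Laws.} Replace $\Gamma_1\subseteq P_k$ by a $\sigma$-stratified set $\Gamma_2$, where $\Gamma_1\Rightarrow\Gamma_2$ is one of the following laws. The sign $\Leftrightarrow$ permits both directions.
\begin{enumerate}
\item $\{H\leftarrow c\wedge A\wedge\neg A\wedge G\}\Leftrightarrow\emptyset$.
\item $\{H\leftarrow c\wedge H\wedge G\}\Leftrightarrow\emptyset$.
\item $\{H\leftarrow c\wedge G_1\wedge A_1\wedge A_2\wedge G_2\}\Leftrightarrow\{H\leftarrow c\wedge G_1\wedge A_2\wedge A_1\wedge G_2\}$.
\item $\{H\leftarrow c\wedge A\wedge A\wedge G\}\Rightarrow\{H\leftarrow c\wedge A\wedge G\}$.
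\item $\{H\leftarrow c\wedge G_1,\ H\leftarrow c\wedge d\wedge G_1\wedge G_2\}\Leftrightarrow\{H\leftarrow c\wedge G_1\}$.
\item $\{H\leftarrow c\wedge A\wedge G,\ H\leftarrow c\wedge\neg A\wedge G\}\Rightarrow\{H\leftarrow c\wedge G\}$.
\item $\{H\leftarrow c\wedge G\}\Leftrightarrow\emptyset$, if $c$ is unsatisfiable.
\item $\{H\leftarrow c_1\wedge G\}\Leftrightarrow\{H\leftarrow c_2\wedge G\}$, if $\D\models\forall(\exists Y_1\,c_1\leftrightarrow\exists Y_2\,c_2)$, where $Y_i=\FV(c_i)-\FV(\{H,G\})$.
\item $\{H\leftarrow c\wedge G\}\Leftrightarrow\{H\leftarrow c_1\wedge G,\ H\leftarrow c_2\wedge G\}$, if $\D\models\forall(c\leftrightarrow(c_1\vee c_2))$.
\item $\{(H\leftarrow c\wedge G)\{X/t\}\}\Leftrightarrow\{H\leftarrow X=t\wedge c\wedge G\}$, if $X$ does not occur in $t$ and $t$ is free for $X$ in $c$.
\end{enumerate}

\noindent
\textbf{R8. Deletion of Useless Predicates.} Let $U$ be the largest set of predicates of $P_k$ such that each clause for a predicate in $U$ has a positive body literal with predicate in $U$. Delete the clauses for some $p\in U$.

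\medskip\noindent
\textbf{R9, R10. Constraint Addition and Deletion.} These rules refer to $M(P_k)$, so they apply only if $P_k$ is locally stratified. Let $\gamma$ be $H\leftarrow c\wedge G$ and let $\gamma'$ be $H\leftarrow c\wedge d\wedge G$. Suppose that $M(P_k)\models\forall((c\wedge G)\rightarrow\exists X\,d)$, where $X=\FV(d)-\FV(\gamma)$. Rule R9 replaces $\gamma$ by $\gamma'$. Rule R10 replaces $\gamma'$ by $\gamma$, provided that $\gamma$ is $\sigma$-stratified.

\medskip
The next lemma says what the rules do to instances. Its proof, in Appendix~B, only unwinds the conditions on variables. In its statement the letters $H,A,K,G,B,L$ denote ground expressions, and a literal written apart from $G$ is the one selected or produced by the rule.

\begin{lemma}\label{lem:ground}
\emph{[Ground Form of the Rules]}
\begin{description}
\item[\rm R3.] The instances of the derived clauses are exactly the clauses $H\leftarrow G\wedge B$ such that $H\leftarrow G\wedge A$ is an instance of $\gamma$ and $A\leftarrow B$ is an instance of $P_k$.
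\item[\rm R4.] For an instance $H\leftarrow G\wedge\neg A$ of $\gamma$, each clause of $P_k$ has at most one instance with head $A$. Choose one literal from the body of each of these instances, say $L_1,\ldots,L_r$. The instances of the derived clauses are exactly the clauses $H\leftarrow G\wedge\overline{L_1}\wedge\ldots\wedge\overline{L_r}$ obtained in this way.
\item[\rm R5.] The instances of $\gamma_1,\ldots,\gamma_m$ are exactly the clauses $H\leftarrow G\wedge B$ such that $H\leftarrow G\wedge K$ is an instance of $\eta$ and $K\leftarrow B$ is an instance of some $\delta_i$.
\item[\rm R6.] Each instance $H\leftarrow G\wedge\neg A$ is changed into $H\leftarrow G\wedge\neg K$, where $K\leftarrow A$ is the only instance of the definition with head $K$.
\item[\rm R7.] Every model of $\Gamma_1$ is a model of $\Gamma_2$. If $H\leftarrow G$ is an instance of $\Gamma_1$, and $G$ contains neither $H$ nor two complementary literals, then $\Gamma_2$ has an instance $H\leftarrow G'$ with $G'$ a submultiset of $G$.
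\item[\rm R9, R10.] The clauses $\gamma$ and $\gamma'$ have the same instances active in $M(P_k)$.
\end{description}
\end{lemma}

In the case of R4, we say that the positive literals among $\overline{L_1},\ldots,\overline{L_r}$ are \emph{created under} $H$.

\section{Preservation of Perfect Models}\label{sec:main}

We first deal with stratification. We then define safe sequences, assign weights to the true atoms, and prove the invariant from which the theorem follows. Throughout, $P^*$ denotes $P_0\cup\Defs_n$.

\begin{proposition}\label{prop:strat}
\emph{[Preservation of Local Stratification]} The program $P^*$ is $\sigma$-stratified. If every clause derived by R5 is $\sigma$-stratified, then so is every $P_k$, and $\sigma(C)<\sigma(H)$ whenever $C$ is created under $H$.
\end{proposition}

\begin{proof}
The first claim holds by R1. For the rest, use induction on $k$ and Lemma~\ref{lem:ground}. The clauses added by R1, R5, R7 and R10 are $\sigma$-stratified by hypothesis. Rules R2, R8 and R9 add no instances. For R3, combine $\sigma(A)\le\sigma(H)$ with the stratification of $A\leftarrow B$. For R4, the atom of each $L_i$ has stratum at most $\sigma(A)$, and $\sigma(A)<\sigma(H)$. For R6, the minimality required in R1 gives $\sigma(K)=\sigma(A)$. \qed
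\end{proof}

A \emph{folding clause} is a clause of $\Defs_n$ that is used as a definition in some R5 step. A \emph{folding predicate} is the head predicate of such a clause, and a \emph{folding atom} is a ground atom with such a predicate. The body of a folding clause uses only predicates of $P_0$, so its instances have no folding atoms in their bodies.

\begin{definition}
\emph{[Admissible Sequence~\cite{FPP04}]} A transformation sequence is \emph{admissible} if each folding clause $\delta$ is unfolded by R3 at some step $j(\delta)$, and every step that follows an R2 step is an R2 step.
\end{definition}

Fix the steps $j(\delta)$. The atom at which $\delta$ is unfolded in step $j(\delta)$ is its \emph{pivot}, and each instance of $\delta$ has a corresponding ground pivot. The \emph{level} $\ell(H)$ of a ground atom $H$ is the minimum of $\sigma(H)$ and the strata of the pivots of all instances of folding clauses with head $H$. In particular, $\ell(H)=\sigma(H)$ if $H$ is not a folding atom.

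\begin{definition}
\emph{[Safe Sequence]} An admissible sequence is \emph{safe} if:
\begin{description}
\item[\rm(S1)] each folding clause $\delta$ belongs to every program from its introduction up to $P_{j(\delta)}$, and
\item[\rm(S2)] $\sigma(C)<\ell(H)$ whenever negative unfolding creates $C$ under $H$.
\end{description}
\end{definition}

Condition (S1) holds in all the \emph{ordered} sequences of \cite[Definition~3]{FPP04}, which are the ones treated by the proof given there. Example~\ref{ex:seki} violates only (S2): it creates $m$ under $f$, and $\sigma(m)=\ell(f)$.

From now on we fix a safe sequence and put $M=M(P^*)$. The words \emph{true} and \emph{active} refer to $M$.

\paragraph{Weights.}
We use finite multisets of ordinals, with $+$ for multiset union. Write $x<y$ if the largest ordinal with different multiplicities in $x$ and $y$ occurs more often in $y$. This is the order of Cantor normal forms, so it is a well-order. It is preserved by adding the same multiset to both sides. Write $x<_\lambda y$ if $x<y$ holds after all elements below $\lambda$ have been deleted from both. The following facts are immediate.
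\begin{description}
\item[\rm(O1)] If $x<_\lambda y$, then $x+z<_\mu y+z$ for all $z$ and all $\mu\le\lambda$. In particular, $x<y$.
\item[\rm(O2)] If $x'\le x$ and $x<_\lambda y$, then $x'<_\lambda y$.
\item[\rm(O3)] If $x<_\lambda y$ and all elements of $z$ are below $\lambda$, then $x+z<_\lambda y$.
\end{description}

Let $\mathit{cost}(H)$ be $\emptyset$ if $H$ is a folding atom, and $\{\sigma(H)\}$ otherwise. By Lemma~\ref{lem:stable}, each $H\in M$ has a proof tree in $P^*$. Its \emph{weight} $w(H)$ is the least total cost of the nodes of such a tree. For a true ground goal $G$, let $w(G)$ be the sum of the weights of its positive literals. Splitting a tree at its root gives
\begin{equation}\label{eq:w}
w(H)=\mathit{cost}(H)+\min\{w(G)\mid H\leftarrow G\mbox{ is an active instance of }P^*\}.
\end{equation}
Since $P^*$ is $\sigma$-stratified, all elements of $w(H)$ are at most $\sigma(H)$.

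\paragraph{The invariant.}
Let $P_t$ be the program to which R2 is first applied, with $t=n$ if R2 is not used. For $k\le t$, put
\[
Q_k=P_k\cup(\Defs_n-\Defs_k),
\]
so that $Q_0=P^*$ and $Q_t=P_t$. The added clauses define predicates that do not occur in $P_k$. Hence each predicate of $P_k$ has the same clauses in $Q_k$ as in $P_k$.

\begin{definition}
\emph{[Support]} A \emph{support} of $H\in M$ in $Q_k$ is an active instance $H\leftarrow G$ of $Q_k$ of one of two kinds. It is \emph{strict} if $w(G)<_{\ell(H)}w(H)$. It is \emph{pending} if $w(G)=w(H)$ and it is an instance of a folding clause $\delta$ with $k\le j(\delta)$.
\end{definition}

Both kinds satisfy $w(G)\le w(H)$.

\begin{proposition}\label{prop:inv}
For $k=0,\ldots,t$: \emph{(a)}~$M$ is a model of $Q_k$, \emph{(b)}~every atom of $M$ has a support in $Q_k$, and \emph{(c)}~$M$ is a stable model of $Q_k$.
\end{proposition}

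\begin{proof}
First, (a) and (b) imply (c). Order the atoms of $M$ by weight and, among those of equal weight, put the folding atoms after the others. This order is well-founded, and the positive literals of a support precede its head. So the supports assemble into proof trees.

We prove (a) and (b) by induction on $k$. For $k=0$, (a) holds by the choice of $M$. An instance that attains the minimum in~(\ref{eq:w}) is a pending support if $H$ is a folding atom, and a strict support otherwise. This gives~(b).

Assume (a)--(c) for some $k<t$.

\smallskip\noindent
\emph{Pending supports.} Consider a pending support that is an instance of $\delta$. If $k<j(\delta)$, it is still a pending support in $Q_{k+1}$, by (S1). If $k=j(\delta)$, write it as $H\leftarrow G\wedge A$, with pivot $A$. The atom $A$ is true and is not a folding atom, so it has a strict support $A\leftarrow B$, and $w(B)<_{\sigma(A)}w(A)$. Since $\ell(H)\le\sigma(A)$, (O1) gives
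\[
w(G\wedge B)<_{\ell(H)}w(G\wedge A)=w(H).
\]
Thus the instance $H\leftarrow G\wedge B$ produced by the step is a strict support.

\smallskip
Two things remain to be checked for each rule: that an active instance of an added clause has a true head, and that a strict support which is removed is replaced by another. We use Lemma~\ref{lem:ground} and its notation.

\smallskip\noindent
\emph{Rule R1.} Here $Q_{k+1}=Q_k$.

\smallskip\noindent
\emph{Rule R3.} If $H\leftarrow G\wedge B$ is active, then (a) gives first $A\in M$ and then $H\in M$. If $H\leftarrow G\wedge A$ is a strict support, take any support $A\leftarrow B$. Then $w(B)\le w(A)$, so $H\leftarrow G\wedge B$ is a strict support by (O2).

\smallskip\noindent
\emph{Rule R4.} Write $F$ for $\overline{L_1}\wedge\ldots\wedge\overline{L_r}$. If $H\leftarrow G\wedge F$ is active, then no instance of $Q_k$ with head $A$ is active. So $A\notin M$ by (b), and $H\in M$ by (a).

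If $H\leftarrow G\wedge\neg A$ is a strict support, then $A\notin M$. By (a), each instance with head $A$ has a false body literal. Choosing these literals as the $L_i$ makes $F$ true. By (S2), the positive literals of $F$ have strata below $\ell(H)$, so all elements of $w(F)$ are below $\ell(H)$. By (O3), $H\leftarrow G\wedge F$ is a strict support.

\smallskip\noindent
\emph{Rule R5.} If $H\leftarrow G\wedge K$ is active, then $K$ has a proof tree in $P^*$, so its definition has an active instance $K\leftarrow B$. Then $H\leftarrow G\wedge B$ is an active instance of $Q_k$, and $H\in M$ by (a).

If $H\leftarrow G\wedge B$ is a strict support, then $K\leftarrow B$ is an active instance of $P^*$, so $K\in M$. Since $K$ is a folding atom, (\ref{eq:w}) gives $w(K)\le w(B)$. By (O2), $H\leftarrow G\wedge K$ is a strict support.

\smallskip\noindent
\emph{Rule R6.} Since $M$ is a stable model of $P^*$, we have $K\in M$ iff $A\in M$. So the old and the new instance are active together. They have the same head and the same positive literals.

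\smallskip\noindent
\emph{Rule R7.} The set $M$ is a model of $\Gamma_1$, and hence of $\Gamma_2$. The body of a strict support $H\leftarrow G$ is true and lighter than $H$, so it contains neither complementary literals nor $H$. The instance $H\leftarrow G'$ of $\Gamma_2$ is then a strict support by (O2).

\smallskip\noindent
\emph{Rule R8.} No atom with predicate in $U$ has a finite proof tree in $Q_k$. By (c), no such atom is in $M$. So no support is removed, and no clause is added.

\smallskip\noindent
\emph{Rules R9, R10.} Let $S$ consist of all user defined predicates except those defined in $\Defs_n-\Defs_k$. Then $S$ is closed in $Q_k$ and $Q_k|S=P_k$. By (c), (Res) and Lemma~\ref{lem:stable}, $M(P_k)=M|S$. So the step leaves the active instances unchanged. \qed
\end{proof}

\begin{theorem}\label{th:main}
\emph{[Correctness of Safe Transformation Sequences]} Let $P_0$ be $\sigma$-stratified, and let $P_0,\ldots,P_n$ be an admissible sequence that satisfies \emph{(S1)} and \emph{(S2)}. Then $P_0\cup\Defs_n$ is locally stratified, and:
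\begin{description}
\item[\rm(i)] if $P_n$ is locally stratified, with respect to any function, then for every ground atom $A$ with predicate in $\Pint$,
\[
A\in M(P_0\cup\Defs_n)\quad\mbox{iff}\quad A\in M(P_n);
\]
\item[\rm(ii)] $P_n$ is locally stratified if every clause derived by R5 is $\sigma$-stratified.
\end{description}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:strat}, only (i) needs proof. Let $S$ be the least set that contains $\Pint$ and is closed in $P_t$. The remaining steps are R2 steps, and they delete no clause for a predicate in $S$. So $P_n|S=P_t|S$, and $S$ is closed in $P_n$. By Proposition~\ref{prop:inv}(c) and (Res), $M|S$ is a stable model of $P_n|S$. By Lemma~\ref{lem:stable} and (Res), so is $M(P_n)|S$. Since $P_n|S$ is locally stratified, the two are equal by Lemma~\ref{lem:stable}. \qed
\end{proof}

The following special case does not mention levels. Its two alternatives correspond to the repairs proposed in~\cite{Sek10} and~\cite{PPS10}.

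\begin{corollary}\label{cor:main}
Let an admissible sequence satisfy \emph{(S1)}, and let every clause derived by R5 be $\sigma$-stratified. Suppose that, for each folding predicate $p$, either
\begin{description}
\item[\rm(1)] negative unfolding creates no atom under an atom with predicate $p$, or
\item[\rm(2)] in each instance of the definition of $p$, the pivot has the stratum of the head.
\end{description}
Then $P_0\cup\Defs_n$ and $P_n$ are locally stratified, and their perfect models agree on $\Pint$.
\end{corollary}

\begin{proof}
If $C$ is created under $H$, the hypothesis gives $\ell(H)=\sigma(H)$, and Proposition~\ref{prop:strat} gives $\sigma(C)<\sigma(H)$. So (S2) holds. \qed
\end{proof}

Example~\ref{ex:seki} shows that (S2) cannot be dropped, or even weakened to $\sigma(C)\le\ell(H)$. The next example shows that a safe sequence need not end in a locally stratified program. It also refutes \cite[Proposition~1]{FPP04}.

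\begin{example}\label{ex:strat}
Over the integers, let $P_0$ consist of
\[
q(X)\leftarrow\qquad\mbox{and}\qquad p(X)\leftarrow X>0\wedge q(X)\wedge\neg p(X-1).
\]
It is stratified by $\sigma(q(i))=0$ and $\sigma(p(i))=\max(i,0)$. Introduce the definition $a(X)\leftarrow X>0\wedge q(X)$, unfold it, and use it to fold the clause for $p$. The sequence is safe, and it yields $p(X)\leftarrow a(X)\wedge\neg p(X-1)$. In any local stratification of this clause, the strata of $p(0),p(-1),p(-2),\ldots$ would decrease forever.
\end{example}

Finally, (S1) cannot be dropped.

\begin{example}\label{ex:rebuild}
Let $P_0=\{q\leftarrow,\ r\leftarrow q\}$ and $\Pint=\{r\}$, with all strata $0$ and constraints over the integers. Introduce $\delta_1\colon a\leftarrow q$ and $\delta_2\colon b\leftarrow r$, and unfold $\delta_2$. Then use $\delta_1$ to fold both $r\leftarrow q$ and $\delta_1$ itself. The program is now
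\[
q\leftarrow,\qquad r\leftarrow a,\qquad a\leftarrow a,\qquad b\leftarrow q.
\]
Delete $r\leftarrow a$ by R8, and add $a\leftarrow 0=1\wedge r$ by law~7. As $r$ is now false, R10 turns this clause into $a\leftarrow r$. Folding with $\delta_2$ gives $a\leftarrow b$, and unfolding gives $a\leftarrow q$, which is $\delta_1$. Unfold it. The sequence is admissible and involves no negation, but $r$ has changed from true to false.
\end{example}

\section{Examples of Use of the Safety Conditions}\label{sec:use}

\subsection{Choosing the Stratification}

Condition (S2) can often be met by placing the pivots high. The first sequence of \cite[Section~5.1]{FPP04} introduces definitions such as
\[
\mathit{new}1(A,B,L)\leftarrow I\ge1\wedge B<X\wedge\mathit{occurs}(X,I,L)\wedge\neg\mathit{even}(I).
\]
Negative unfolding with the clause $\mathit{even}(X+1)\leftarrow X\ge0\wedge\neg\mathit{even}(X)$ creates $\mathit{even}$ atoms, so alternative~(1) of Corollary~\ref{cor:main} fails. Give the $\mathit{even}$ atoms finite strata and the $\mathit{occurs}$ atoms stratum $\omega$, and take an $\mathit{occurs}$ atom as the pivot of each definition. Then alternative~(2) holds.

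\subsection{A Pivot in an Intermediate Stratum}

Theorem~\ref{th:main} also applies when both alternatives fail. Over the natural numbers with successor $s$, let $P_0$ be
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
p(0)\leftarrow & p(s(X))\leftarrow p(X) & r(0)\leftarrow\\
q(0)\leftarrow\neg p(0) & q(s(X))\leftarrow\neg r(X) & q(s(X))\leftarrow q(X).
\end{array}
\]
Introduce $f(X)\leftarrow p(X)\wedge\neg q(X)$, and give the atoms of $r,p,q,f$ the strata $0,1,2,3$, respectively. Unfolding $p(X)$ and simplifying by R7 gives $f(0)\leftarrow\neg q(0)$ and $f(s(X))\leftarrow p(X)\wedge\neg q(s(X))$. From the second clause, negative unfolding, R7 and folding give
\[
f(s(X))\leftarrow r(X)\wedge p(X)\wedge\neg q(X),\qquad\mbox{and then}\qquad f(s(X))\leftarrow r(X)\wedge f(X).
\]
The created atoms have stratum $0$ and the $f$ atoms have level $1$, so the sequence is safe. The folded clause is $\sigma$-stratified, so the theorem applies. No choice of stratification would give alternative~(2), because $f(0)$ depends negatively on $q(0)$, and $q(0)$ on the pivot $p(0)$.

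\section{Related Work and Conclusions}\label{sec:related}

Tamaki and Sato~\cite{TaS84} introduced the method of measuring an atom by a smallest proof, with a discount for new predicates, and of showing that proofs which decrease the measure survive each step. Seki~\cite{Sek91} extended it to stratified programs. Our strict supports descend from these proofs and from the consistent proof trees of~\cite{FPP04}. Treating negative literals as fixed leaves of a positive derivation goes back, for unfold/fold transformation, to Aravindan and Dung~\cite{ArD95} and to Roychoudhury et al.~\cite{RKRR02}. The passage from supports to stability is Fages' characterization of stable models as well-supported models~\cite{Fag94}. The order on weights is the multiset order of Dershowitz and Manna~\cite{DeM79}. For definite programs, Pettorossi and Proietti~\cite{PeP08} give a general method based on well-founded annotations.

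Seki~\cite{Sek10} discovered the failure caused by negative unfolding. His repair forbids that rule to increase the number of positive body atoms. Pettorossi, Proietti and Senni~\cite{PPS10} gave a more liberal repair for programs on infinite lists, without constraints and with single-clause positive folding. They require each definition used for positive folding to have a body atom in the stratum of its head. They also require a clause for a new predicate, before it is so folded, to descend from an unfolding at an atom of maximal stratum. The idea that unfolding in a high stratum pays for negative unfolding is theirs. Condition (S2) refines it by comparing the pivot only with the atoms actually created. Their theorem and ours do not contain each other. Ours covers constraints, multiple-clause folding, rules R7--R10 and pivots of non-maximal stratum. Theirs has a more general negative folding rule, and it restricts the clause being folded instead of requiring the definition to be unfolded. We have not seen Examples~\ref{ex:strat} and~\ref{ex:rebuild} in the literature.

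The argument of~\cite{FPP04} first rearranges the sequence and treats the unfolding of definitions separately. It then addresses soundness and completeness by inductions nested three deep: on the step, on the stratum, and on the size or measure of a proof tree. Three choices remove this structure here. Evaluating negation in the fixed model $M$ removes the induction on strata. Recording one clause per atom removes the induction on trees. Pending supports remove the rearrangement. What is left is one induction on $k$, short enough for every rule to be checked explicitly.

Condition (S2) is sufficient for a given sequence, but it is not necessary: for example, a created atom may be removed again before any folding takes place. A natural next step is a condition that constrains only those created atoms that later take part in a folding step.

\section{Appendices}

\subsection{Appendix A}

\emph{Proof of Lemma~\ref{lem:stable}.} Let $P$ be $\sigma$-stratified.

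Suppose that $M$ is stable. Let $N$ be a model of $P$ and let $A\in M-N$. In a proof tree for $A$, choose a node $H\notin N$ all of whose children are in $N$. Then $\sigma(H)\le\sigma(A)$. Since $N$ is a model, the active instance used at $H$ has a literal $\neg B$ that is false in $N$. So $B\in N-M$ and $\sigma(B)<\sigma(H)\le\sigma(A)$. Hence $M$ is perfect.

Conversely, let $M$ be perfect, and let $T$ be the set of atoms that have a proof tree relative to $M$. Since $M$ is a model, $T\subseteq M$. Suppose that $M-T$ is not empty, and take $A\in M-T$ of least stratum $\alpha$. Put
\[
N=T\cup\{B\mid\sigma(B)>\alpha\}.
\]
We claim that $N$ is a model. Let $H\leftarrow G$ be an instance with $\sigma(H)\le\alpha$ and $G$ true in $N$. The positive literals of $G$ have strata at most $\alpha$, so they are in $T$. Its negated atoms are outside $T$ and have strata below $\alpha$, so they are outside $M$. Thus the instance is active in $M$, and $H\in T$. This proves the claim. Now $A\in M-N$, while all atoms of $N-M$ have strata above $\alpha$. This contradicts the assumption that $M$ is perfect. \qed

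\subsection{Appendix B}

\emph{Proof of Lemma~\ref{lem:ground}.} Letters have the meaning they have in the rules.

\smallskip\noindent
\emph{Rule R3.} The clauses $\gamma$ and $\gamma_i$ share no variables. So a valuation that satisfies $c\wedge A=K_i\wedge c_i$ amounts to an instance of $\gamma$ together with an instance of $\gamma_i$ whose head is the selected atom.

\smallskip\noindent
\emph{Rule R4.} Let $v$ satisfy $c$. Only $\gamma_1,\ldots,\gamma_m$ can have instances with head $v(A)$. Suppose that a valuation $u$ gives such an instance of $\gamma_i$. We may assume that $u$ agrees with $v$ on the variables of $\gamma$. Then $u$ satisfies $c\wedge A=K_i\wedge c_i$, and hence $E_i\wedge d_i$. By the condition on free variables, $v$ satisfies $d_i$ and $u(B_i)=u(B_i\vartheta_i)=v(B_i\vartheta_i)$.

Conversely, suppose that $v$ satisfies $d_i$, and put $u(X)=v(X\vartheta_i)$. Then $u$ agrees with $v$ on the variables of $\gamma$, so it satisfies $c\wedge d_i$. It satisfies $E_i$ by idempotence. Hence it satisfies $A=K_i\wedge c_i$.

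Thus $\gamma_i$ has exactly one instance with head $v(A)$, with body $v(B_i\vartheta_i)$, if $v$ satisfies $d_i$, and it has none otherwise. These two cases are the two forms of the pair $(e_i,F_i)$.

\smallskip\noindent
\emph{Rule R5.} If $v$ gives an instance of $\gamma_i$, then $v$ gives the required instance of $\eta$, and $X\mapsto v(X\vartheta)$ gives the required instance of $\delta_i$.

Conversely, let $v$ satisfy $c$, let $u$ satisfy $d_i$, and let $u(K)=v(K\vartheta)$. The arguments of $K$ are variables, so $u(Y)=v(Y\vartheta)$ for $Y\in\FV(K)$. Change $v$ into $v'$ by setting $v'(X\vartheta)=u(X)$ for each $X\in\FV(d_i\wedge B_i)-\FV(K)$. By the side condition, these $X\vartheta$ are distinct variables. Also, the change affects neither $H,c,G_L,G_R$ nor $Y\vartheta$ for the remaining free variables $Y$ of $d_i\wedge B_i$. So $v'(Z\vartheta)=u(Z)$ for all $Z\in\FV(d_i\wedge B_i)$, and $v'$ gives the required instance of $\gamma_i$.

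\smallskip\noindent
\emph{Rule R6.} The old and the new clause have the same constraint. A valuation $v$ that satisfies it satisfies $d\vartheta$, so $v(K\vartheta)\leftarrow v(A\vartheta)$ is an instance of the definition. It is the only one with that head, because every variable of $A$ is an argument of $K$.

\smallskip\noindent
\emph{Rule R7.} In laws 3 and 7--10, the two sides have the same instances. In laws 1 and~2, every instance of the nonempty side is a tautology whose body contains complementary literals or the head. In laws 4--6, the two sides are logically equivalent. In each permitted direction of these laws, a valuation that gives an instance of $\Gamma_1$ also gives an instance of $\Gamma_2$ with the same head and a submultiset of the body.

\smallskip\noindent
\emph{Rules R9, R10.} Every instance of $\gamma'$ is an instance of $\gamma$. If $v$ gives an instance of $\gamma$ that is active in $M(P_k)$, then $v$ can be changed on $X$ so as to satisfy $d$. This change leaves the instance as it was. \qed

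\end{document}
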